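# The Crowding Ceiling: Each Lost Dimension Costs a Factor $(16/27)^{1/4}$ of Kernel Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

When dimensionality reduction is posed as kernel alignment, the best score of a linear output can be read off the spectrum of the target. No comparable ceiling was known for the non-linear outputs of neighbor embeddings. We determine its exact exponential rate. Take the t-SNE affinities of a large sample from a $d$-dimensional manifold as the target, and put $\theta=(16/27)^{1/4}\approx0.877$. With a Gaussian readout, every configuration in $\mathbb R^q$, however it tears the manifold, has RV coefficient at most $\theta^{d-q}+o(1)$. This is attained up to a factor of order $(d-q)^{1/4}$. No distance readout that is positive semi-definite in all dimensions exceeds the bound by more than a factor $\sqrt{1+0.35\,d}$, so heavy tails do not change the rate. For the Student-t readout in the plane, the ceiling is $d^{-1/4}\theta^d$ up to absolute constants. The proofs rest on a sharp inequality for arbitrary maps into $\mathbb R^q$, whose constant is exactly the reciprocal of the sharp constant in Young's convolution inequality. At another exponent, the same inequality leads to the optimal value of the t-SNE loss, $\frac d2\log d+O(d)$.

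## 1 Introduction

Neighborhoods of a $d$-dimensional dataset do not fit in the plane. This *crowding problem* is the reason t-SNE has a heavy-tailed output kernel (van der Maaten & Hinton, 2008). It raises two quantitative questions. How much of the neighborhood structure survives in the best possible picture? And how much of the loss does the heavy tail repair?

The kernel inner product space of Anonymous (2026) makes both questions precise. There, an embedding is scored by the RV coefficient (Robert & Escoufier, 1976), the cosine between the centered kernels of the data and of the configuration. For a linear output, that paper derives an *alignment ceiling* from the Eckart–Young theorem. For a non-linear output, it computes the dimension of the achievable set and the gradient along it, and leaves the global optimum open. Since the same cosine scores every readout, a non-linear ceiling would measure crowding on a scale common to all of them.

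Several obstructions to faithful visualization are known. Lui et al. (2018) use the waist inequality to bound retrieval precision by a quantity exponentially small in $d-q$, for Lipschitz maps and in terms of the Lipschitz constant. Snoeck et al. (2025) bound the dimension needed to preserve *all* neighbor relations of a typical graph. Li & Mossel (2026) give point sets on which the t-SNE loss stays above a positive constant. Calder et al. (2026) show that for $d>q$ the continuum t-SNE energy has no minimizer, because cutting the data ever more finely lowers it. A useful ceiling must therefore hold without any regularity of the embedding. To our knowledge, the dependence of the optimal value on $d$ was not known for either objective.

This paper finds it. Each intrinsic dimension costs a factor $\theta=(16/27)^{1/4}$, by the sharp Young inequality of Beckner (1975) and Brascamp & Lieb (1976). Our main new step is that each output dimension returns at most a factor $1/\theta$, with the same $\theta$. For partitions, the ingredients are classical. Motwani et al. (2007) bound the affinity captured by the cells of a hash function through hypercontractivity, and Shao (2014) studies the largest additive energy of a subset of $\mathbb R^d$. Our constructions use ball carving (Charikar et al., 1998; Andoni & Indyk, 2006) and hierarchies of random partitions (Bartal, 1996). What we add is the passage from partitions to all $q$-dimensional configurations with no loss in the constant, and its extension to all Euclidean readouts, to centered kernels and to the t-SNE loss.

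Section 2 fixes the targets and readouts. Section 3 states the sharp inequality. Section 4 carries it over to heavy tails and centered kernels. Section 5 gives the ceiling, and Section 6 the optimal loss of t-SNE. All proofs are in Appendix A.

## 2 Targets, Readouts and Ceilings

### 2.1 The Alignment Problem

Individuals carry uniform weights. Let $A$ be a symmetric $n\times n$ affinity matrix, and let $H=I-\mathbf 1\mathbf 1^\top/n$. A configuration $Y=(y_1,\dots,y_n)$ in $\mathbb R^q$ and a *readout* $\kappa$ give the matrix $G_{ij}=\kappa(|y_i-y_j|^2)$. With $K_X=HAH$ and $K_Y=HGH$, the **ceiling** is

$$\mathrm{RV}^\kappa_{\max}(q):=\sup_{Y:\,K_Y\neq0}\ \frac{\langle K_X,K_Y\rangle}{\|K_X\|\,\|K_Y\|},$$

in the Frobenius inner product. We call a non-constant readout **Euclidean** if

$$\kappa(t)=\kappa(0)-\ell_0t-\int_{(0,\infty)}(1-e^{-st})\,dm(s),\qquad \ell_0\ge0,\quad m\ge0,\quad \int\min(1,s)\,dm<\infty. \tag{1}$$

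By Schoenberg (1938), these are exactly the non-constant continuous readouts for which $K_Y$ is positive semi-definite (PSD) for every configuration in every dimension. They include the linear output $-t/2$, the Gaussian $e^{-t}$, the Student-t readout $(1+t)^{-1}$, for which $dm=e^{-s}ds$, and the UMAP profiles $(1+at^b)^{-1}$ with $0<b\le1$.

### 2.2 Targets of Dimension $d$

Throughout, $g(z)=e^{-|z|^2/2}$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. The dimensions $d$ and $q$ stay fixed as $n\to\infty$.

**Definition 1** ($d$-dimensional target). A sequence of symmetric matrices $A$ with uniformly bounded nonnegative entries is a *$d$-dimensional target* if there are disjoint sets $\Omega_1,\dots,\Omega_n\subset\mathbb R^d$, of common volume $w$ and with union $\Omega$, such that $\max_i\operatorname{diam}\Omega_i\to0$, $V:=nw\to\infty$, and

$$\int_\Omega\int_{\mathbb R^d}|A(x,x')-g(x-x')|\,dx'\,dx=o(V). \tag{2}$$

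Here $A(x,x')=A_{ij}$ on $\Omega_i\times\Omega_j$, and $A(x,x')=0$ elsewhere.

The main example is the following **sampling model**. Points $x_i$ are drawn independently from a smooth positive density $\rho$ on a smooth, compact, connected submanifold $M$ of a Euclidean space. The manifold has dimension $d\ge2$ and no boundary. For $j\ne i$, let $p_{j|i}\propto\exp(-|x_i-x_j|^2/2\sigma_i^2)$, with $\sigma_i$ chosen so that this distribution has entropy $\log k$. Put $P_{ij}=(p_{j|i}+p_{i|j})/2n$ and $P_{ii}=0$. The perplexity $k$ satisfies $k/\log^2n\to\infty$ and $k/n\to0$.

**Lemma 1** (Flattening). *In the sampling model, for every $\gamma>0$, almost surely a positive multiple of $(P_{ij}^\gamma)$ is a $d$-dimensional target.*

The case $\gamma=1$ is the input of t-SNE, and $\gamma=1/2$ is the target used by Anonymous (2026).

From now on we identify matrices with step kernels on $\Omega\times\Omega$, and configurations with step maps $Y:\Omega\to\mathbb R^q$. Cosines are unchanged when computed in $L^2(\Omega\times\Omega)$. We write $G^c$ for the doubly centered version of $G$, and $T$ for the kernel $g(x-x')$ on $\Omega\times\Omega$.

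## 3 The Price of a Dimension

### 3.1 What the Output Dimensions Buy

The first result assumes nothing about the data. Let $\Omega$ be any measure space of finite mass $V$, for instance a finite weighted dataset. For a measurable map $Y:\Omega\to\mathbb R^q$, put

$$G_s(x,x')=e^{-s|Y(x)-Y(x')|^2},\qquad E(s)=\iint G_s .$$

For $1<b<\infty$, define

$$\theta_b:=\left[\frac b{b+1}\Big(\frac4{b+1}\Big)^{1/b}\right]^{1/2},\qquad \theta:=\theta_2=\Big(\frac{16}{27}\Big)^{1/4}. \tag{3}$$

**Theorem 1** (Output inequality). *Let $p=2b/(b+1)$ and $N\ge0$. Let $A$ be a bounded kernel such that $\langle f,Af\rangle\le N\|f\|_p^2$ for all $f\ge0$. Then for every $Y$ and every $s>0$,*

$$\langle A,G_s\rangle\ \le\ \theta_b^{-q}\,N\,V^{1-1/b}\,\|G_s\|_{L^b}.$$

*The constant $\theta_b^{-q}$ is optimal for every $q$ and $b$.*

For the cosine, the relevant case is $b=2$. The $L^{4/3}\to L^4$ norm of the target then takes over the role that the leading eigenvalues play for a linear output.

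### 3.2 What the Input Dimensions Cost

For a convolution kernel on $\mathbb R^d$, the sharp Young inequality supplies $N$, and its constant turns out to be $\theta_b^{\,d}$.

**Corollary 1** (Crowding inequality). *Let $\Omega\subset\mathbb R^d$ have volume $V$, let $b'=b/(b-1)$, and let $\phi\in L^{b'}(\mathbb R^d)$ be bounded. For every measurable $Y:\Omega\to\mathbb R^q$ and every $s>0$,*

$$\iint_{\Omega\times\Omega}\phi(x-x')\,G_s(x,x')\ \le\ \theta_b^{\,d-q}\;V^{1/b'}\|\phi\|_{b'}\,\|G_s\|_{L^b}. \tag{4}$$

Without the factor $\theta_b^{d-q}$, this is Hölder's inequality. Each lost dimension improves it by the same factor. In terms of the *uncentered alignment*

$$\operatorname{al}(G):=\frac{\langle T,G\rangle}{\sqrt V\,\|g\|_2\,\|G\|},\qquad\operatorname{al}(0):=0,$$

the case $b=2$ reads $\operatorname{al}(G_s)\le\theta^{d-q}$.

## 4 Beyond One Scale: Heavy Tails and Centering

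Two steps separate Corollary 1 from a ceiling. A heavy-tailed readout mixes infinitely many scales $s$, and the RV coefficient centers its kernels. In this section $m$ is a finite measure on $(0,\infty)$ and $G=\int G_s\,dm(s)$.

### 4.1 Mixing Scales

Scales with similar norms cannot be nearly orthogonal. The next lemma expresses this in a form that does not depend on $m$.

**Lemma 2** (Summation over scales). *If $F$ is nondecreasing and locally absolutely continuous on $[0,\infty)$, with $F(0)=0$, then*

$$\int F(\|G_s\|^2)\,dm(s)\le\|F'\|_{L^2(0,\infty)}\,\|G\|.$$

**Proposition 1** (Heavy tails). *Let $\Omega\subset\mathbb R^d$ and $q\le d$.*

*(i) For every $m$, $\operatorname{al}(G)\le\sqrt{1+0.35\,d}\;\theta^{d-q}$.*

*(ii) If $q=2$ and $dm=e^{-s}\mathbf 1_{s>s_0}\,ds$ with $s_0\ge0$, then $\operatorname{al}(G)\le1.3\sup_s\operatorname{al}(G_s)$.*

### 4.2 Centering

Centering can change a kernel completely. As a configuration shrinks, its Gaussian kernel tends to a constant, while the centered kernel, once normalized, tends to the linear one. This happens at scales so coarse that a fixed share of the points look close together. At such scales the centered kernel has few large eigenvalues, in the following sense.

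**Lemma 3** (Coarse scales). *Let $Y$ be a step map with $E(s_0)\ge\eta V^2$, where $\eta>0$, and let $m$ be supported on $(0,s_0]$. Then $K=G^c$ satisfies*

$$|\{x:K(x,x)>t\}|\le C_{q,\eta}\,\|K\|_{\rm op}/t\qquad\text{for all }t>0.$$

Such a kernel cannot align with a local target, so only the fine scales count.

**Proposition 2** (Centering does not help). *For a $d$-dimensional target and $\kappa(t)=\int e^{-st}dm(s)$,*

$$\mathrm{RV}^\kappa_{\max}(q)\ \le\ \sup_{Y,\ s_0>0}\ \operatorname{al}\Big(\int_{s>s_0}G_s\,dm(s)\Big)+o(1),$$

*where the error is uniform in $m$.*

## 5 The Non-Linear Ceiling

**Theorem 2** (Crowding ceiling). *Fix a $d$-dimensional target and $1\le q<d$. The following bounds hold up to additive errors $o(1)$ as $n\to\infty$.*

*(i)* (Gaussian.) *For $\kappa(t)=e^{-t}$,*

$$c\,(d-q)^{-1/4}\,\theta^{d-q}\ \le\ \mathrm{RV}^\kappa_{\max}(q)\ \le\ \theta^{d-q}.$$

*(ii)* (All readouts.) *Uniformly over all Euclidean readouts,*

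$$\mathrm{RV}^\kappa_{\max}(q)\ \le\ \sqrt{1+0.35\,d}\ \,\theta^{d-q}.$$

*Every bounded Euclidean readout reaches at least $c\,d^{-1/4}\theta^d$.*

*(iii)* (Student-t in the plane.) *For $\kappa(t)=(1+t)^{-1}$ and $q=2$,*

$$c\,d^{-1/4}\theta^d\ \le\ \mathrm{RV}^\kappa_{\max}(2)\ \le\ \min\{1.3\,\theta^{d-2},\ C\,d^{-1/4}\theta^d\}.$$

In the sampling model these bounds hold almost surely. They do not depend on the manifold, the density, the ambient dimension, the perplexity or $\gamma$. By the uniformity in (ii), they also cover a readout learned from the data. Table 1 lists some values. The Gaussian bound is close to the truth even for one lost dimension, where the proof places the ceiling between $0.805$ and $0.878$.

Table 1: Asymptotic upper bounds on the alignment of any planar configuration.

| Intrinsic dimension $d$ | 3 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| Gaussian readout | 0.878 | 0.676 | 0.352 | 0.095 | 0.0019 |
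| Student-t readout | 1 | 0.879 | 0.457 | 0.124 | 0.0025 |

On the same targets the linear ceiling tends to zero (see the remark after (7)). A non-linear readout therefore gains an unbounded factor over a linear one, whereas a heavy tail gains at most a polynomial factor in $d$ over a Gaussian.

The lower bounds show one way to realize the gain. The configuration keeps $q$ coordinates, carves the others into cells a bounded multiple of the neighborhood radius across, and moves the resulting sheets far apart. In the plane, collapsed and mutually distant clusters already come within an absolute constant of the Student-t optimum, even when the data contain no clusters.

## 6 The Optimal Loss of t-SNE

The exponent $b$ in (4) is free, and the choice $b=d$ reaches t-SNE itself. For $i\neq j$, let $Q_{ij}=Z^{-1}(1+|y_i-y_j|^2)^{-1}$, where $Z$ normalizes the sum to one. Let $\mathcal L_n$ be the infimum of $\mathrm{KL}(P\|Q)$ over planar configurations.

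**Theorem 3** (Optimal t-SNE loss). *In the sampling model, almost surely,*

$$\frac d2\log d-Cd\ \le\ \liminf_n\mathcal L_n\ \le\ \limsup_n\mathcal L_n\ \le\ \frac d2\log d+Cd .$$

*The upper bound is achieved by configurations that lie on a line.*

The optimal loss thus stays bounded as the sample grows, and its leading term depends on the intrinsic dimension alone.

## 7 Conclusion

Measured by kernel alignment, crowding has an exact exponential rate, $(16/27)^{1/4}$ per lost dimension, and no Euclidean readout improves it. The inequality behind this rate also gives the leading term of the optimal t-SNE loss.

The results have limits. Theorem 1 and Corollary 1 are non-asymptotic, but Theorems 2 and 3 let the perplexity grow at fixed $d$, and we give no rate of convergence. Polynomial gaps remain in Theorem 2(i) and (ii). Dot-product readouts are not covered, nor is the hollow cosine of Anonymous (2026), which discards the diagonals. Finally, we determine optimal values and exhibit near-optimal configurations, but we do not describe the exact optimizers.

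## A Proofs

We write $\omega_d$ for the volume of the unit ball, and use the standard bounds $\omega_{d-1}/\omega_d\le\sqrt d$ and $\omega_d\le(\pi d)^{-1/2}(2\pi e/d)^{d/2}$.

***Proof of Lemma 1.*** Perplexity calibration makes the sample uniform in a conformal metric, which we then flatten piece by piece. The limiting bandwidths are known (Murray & Pickarski, 2024), and we derive the form we need.

*Equidistribution.* Multiply the metric tensor of $M$ by $\rho^{2/d}$. The new volume measure is the sampling law $\mu$, and we call the new distance $\delta$. Put

$$h=(2\pi e)^{-1/2}(k/n)^{1/d},\qquad w=1/(nh^d),\qquad\delta_{ij}=\delta(x_i,x_j)/h .$$

Theorem 2 of García Trillos et al. (2020) states that, with probability $1-O(n^{-2})$, the measure $\mu$ can be transported to the empirical measure with displacements $O((\log n)^{3/4}n^{-1/2})$ if $d=2$, and $O((\log n/n)^{1/d})$ if $d\ge3$. Both are $o(h)$. So almost surely, for large $n$, $M$ splits into sets $M_i$ of measure $1/n$, each within distance $o(h)$ of $x_i$. Comparing sums with integrals gives

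$$w\sum_j\phi(\delta_{ij})\to\int_{\mathbb R^d}\phi(|z|)\,dz\quad\text{uniformly in }i, \tag{5}$$

for every continuous $\phi$ with Gaussian decay.

*Calibration.* The ratio $\rho(x)^{1/d}|x-x'|/\delta(x,x')$ is bounded below, and it tends to $1$ uniformly as $\delta(x,x')\to0$. By (5), the bandwidth $\tau h\rho(x_i)^{-1/d}$ therefore has perplexity $(1+o(1))\,w^{-1}\tau^d(2\pi e)^{d/2}=(1+o(1))\tau^dk$, for each fixed $\tau$. Perplexity increases with the bandwidth, so $\sigma_i=(1+o(1))h\rho(x_i)^{-1/d}$ uniformly in $i$. Hence $A_{ij}:=(2\pi)^{d/2}(n/w)P_{ij}$ satisfies

$$|A_{ij}-e^{-\delta_{ij}^2/2}|\le o(1)\,e^{-c_M\delta_{ij}^2}\qquad(i\ne j), \tag{6}$$

with $c_M>0$ depending on $M$ and $\rho$. The matrix $(A_{ij}^\gamma)$ satisfies an estimate of the same form with $h/\sqrt\gamma$ in place of $h$, so we may take $\gamma=1$.

*Flattening.* Fix $\eta>0$. In normal coordinates $u$ with volume density $J$, replace $u_1$ by $\int_0^{u_1}J\,du_1$. This chart preserves volume and is $(1+\eta)$-bi-Lipschitz near its center. Cut $M$ into finitely many pieces with null boundaries, each lying in such a chart. Place their images apart in $\mathbb R^d$ and dilate by $1/h$.

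If $M_i$ lies in one piece, let $\Omega_i$ be its image. For the remaining $o(n)$ indices, let $\Omega_i$ be a ball of volume $w$ disjoint from all the other sets. The diameters tend to zero, and $V=h^{-d}\to\infty$.

By (5) and (6), the inner integral in (2) is uniformly bounded. Suppose that $x\in\Omega_i$ and that $x_i$ is farther than $3Lh$ from the boundaries of the pieces. Splitting the inner integral at $|x-x'|=L$ bounds it by $O(\eta)+\epsilon(L)+o(1)$, where $\epsilon(L)\to0$ as $L\to\infty$. For fixed $L$ this covers all but $o(n)$ indices. Letting $L\to\infty$ and $\eta\to0$ slowly with $n$ gives (2). □

The next proofs use three facts about $E$:

- $E$ is nonincreasing.
- $\langle G_s,G_t\rangle=E(s+t)$ and $\|G_s\|_{L^b}^b=E(bs)$.
- $s^{q/2}E(s)$ is nondecreasing.

For the last one, let $\nu$ be the image under $Y$ of the measure on $\Omega$. Then $s^{q/2}E(s)=(4\pi)^{-q/2}\int e^{-|\xi|^2/4s}|\hat\nu(\xi)|^2d\xi$.

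***Proof of Theorem 1.*** We split the output kernel into rank-one pieces, one for each point of $\mathbb R^q$, and apply the hypothesis to each piece.

By rescaling $Y$, assume $s=1/2$. For $z\in\mathbb R^q$, put $f_z(x)=e^{-|Y(x)-z|^2}$ and $u(z)=\|f_z\|_p^p$. Gaussian integration gives

$$G_{1/2}=\Big(\frac2\pi\Big)^{q/2}\!\int f_z\otimes f_z\,dz,\qquad\int u=\Big(\frac\pi p\Big)^{q/2}V,\qquad\int u^2=\Big(\frac\pi{2p}\Big)^{q/2}E(p/2).$$

Since $2/p=1+1/b$, the hypothesis and Hölder's inequality give

$$\langle A,G_{1/2}\rangle\le\Big(\frac2\pi\Big)^{q/2}N\int u^{1+1/b}\le\Big(\frac2\pi\Big)^{q/2}N\Big(\int u\Big)^{1-1/b}\Big(\int u^2\Big)^{1/b}.$$

As $p\le b$, we have $E(p/2)\le(b/p)^{q/2}E(b/2)=(b/p)^{q/2}\|G_{1/2}\|_{L^b}^b$. The resulting constant is the power $q/2$ of

$$\frac2\pi\Big(\frac\pi p\Big)^{1-1/b}\Big(\frac{\pi b}{2p^2}\Big)^{1/b}=\frac2p\Big(\frac b{2p}\Big)^{1/b}=\theta_b^{-2}.$$

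Optimality is shown at the end of the next proof. □

***Proof of Corollary 1.*** Put $C_p^2=p^{1/p}/p'^{1/p'}$, where $p'$ is the conjugate exponent. The sharp Young inequality (Beckner, 1975; Brascamp & Lieb, 1976) states that, if $2/p+1/b'=2$, then

$$\iint f(x)\phi(x-x')f(x')\,dx\,dx'\le(C_p^2C_{b'})^d\,\|\phi\|_{b'}\|f\|_p^2 .$$

Our $p$ satisfies this relation, and $p'=2b'$. Therefore

$$(C_p^2C_{b'})^2=p^{1+1/b}(2b')^{-1/b'}\,b'^{1/b'}b^{-1/b}=\frac p2\Big(\frac{2p}b\Big)^{1/b}=\theta_b^2 .$$

Theorem 1 with $N=\theta_b^d\|\phi\|_{b'}$ gives (4).

For optimality, take $d=q$, $Y(x)=x$ and $\phi(z)=e^{-(b-1)s|z|^2}$, and let $\Omega$ be a growing cube. Both sides of (4) are then asymptotic to $V\int e^{-bs|z|^2}dz$. A smaller constant in Theorem 1 would contradict this. □

***Proof of Lemma 2.*** Let $a(s)=\|G_s\|^2=E(2s)$ and $D(u)=m\{s:a(s)>u\}$. Since $E(s+t)\ge\min(a(s),a(t))$,

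$$\|G\|^2\ge\iint\min(a(s),a(t))\,dm(s)\,dm(t)=\int_0^\infty D(u)^2du .$$

Also $\int F(a(s))\,dm(s)=\int_0^\infty F'D$. The Cauchy–Schwarz inequality concludes. □

***Proof of Proposition 1.*** (i) We have three bounds on $\langle T,G_s\rangle$. It is at most $E(s)\le2^{q/2}\|G_s\|^2$, it obeys (4), and it is at most $V\|g\|_1$. So $\langle T,G_s\rangle\le F(\|G_s\|^2)$, where

$$F(u)=\min(\alpha u,\ \beta\sqrt u,\ \chi),\qquad\alpha=2^{q/2},\quad\beta=\theta^{d-q}\sqrt V\|g\|_2,\quad\chi=V\|g\|_1 .$$

Since $\|g\|_1/\|g\|_2^2=2^{d/2}$ and $1\le\theta^{-2}\le\sqrt2$, we have $1\le\alpha\chi/\beta^2\le2^d$. The breakpoints of $F$ are $(\beta/\alpha)^2$ and $(\chi/\beta)^2$, so

$$\|F'\|_2^2=\beta^2\Big(1+\tfrac12\log\frac{\alpha\chi}{\beta^2}\Big)\le\beta^2(1+0.35\,d).$$

Now apply Lemma 2.

(ii) It suffices to show $\int\|G_s\|\,dm\le1.3\|G\|$. Put $f(\tau)=E(2s_0+\tau)^{1/2}$. Then $f$ is nonincreasing, $\sqrt\tau f(\tau)$ is nondecreasing because $q=2$, and

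$$\int\|G_s\|\,dm=e^{-s_0}\int_0^\infty\tfrac12e^{-\tau/2}f\,d\tau,\qquad\|G\|^2=e^{-2s_0}\int_0^\infty\tau e^{-\tau}f^2\,d\tau .$$

We prove $\int_I\frac12e^{-\tau/2}f\le c_I(\int_I\tau e^{-\tau}f^2)^{1/2}$ on three intervals $I$. If $u,v\ge0$ are monotone in opposite directions, Chebyshev's integral inequality and Cauchy–Schwarz give $\int_Iuv\,d\sigma\le\sigma(I)^{-1/2}(\int_Iu\,d\sigma)\|v\|_{L^2(I,\sigma)}$.

- On $(0,1)$, take $d\sigma=e^{-\tau}d\tau$, $v=\sqrt\tau f$ and $u=e^{\tau/2}/(2\sqrt\tau)$. This gives $c_I^2=(\int_0^1e^{-t^2/2}dt)^2/(1-e^{-1})<1.16$.
- On $(1,2)$, Cauchy–Schwarz alone gives $c_I^2=\frac14\log2<0.18$.
- On $(2,\infty)$, take $d\sigma=\tau e^{-\tau}d\tau$, $v=f$ and $u=e^{\tau/2}/(2\tau)$. This gives $c_I^2=1/3$.

The three values sum to less than $1.3^2$, and one more use of Cauchy–Schwarz concludes. □

***Proof of Lemma 3.*** We find a small ball holding a fixed share of the points. Near it we test $K$ against linear functions, and far from it against indicators of cones. Constants in this proof depend on $q$ and $\eta$.

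*Setup.* Rescale so that $s_0=1$, and let $\lambda=\|K\|_{\rm op}$. Since $E(1)\ge\eta V^2$, some ball of radius $\sqrt{\log(2/\eta)}$ has a preimage of measure at least $\eta V/2$. Cover it by balls of radius $1/20$. After a translation, $B=\{|Y|\le1/20\}$ has $|B|\ge cV$.

Put $\psi(t)=\int(1-e^{-st})\,dm$ and $\ell=\int s\,dm$. The function $\psi$ is increasing and concave, with $\psi(t)\le\ell t$ for all $t$ and $\psi(t)\ge\ell t/2$ for $t\le1$.

Write $G(x,x')=\langle\varphi(x),\varphi(x')\rangle$, so that $|\varphi(x)-\varphi(x')|^2=2\psi(|Y(x)-Y(x')|^2)$. Let $\varphi_S$ be the mean of $\varphi$ over a set $S$. Then

$$K(x,x)=|\varphi(x)-\varphi_\Omega|^2,\qquad|\varphi_S-\varphi_\Omega|^2=\frac{\langle\mathbf 1_S,K\mathbf 1_S\rangle}{|S|^2}\le\frac\lambda{|S|}.$$

*Near points.* Let $U=\{|Y|\le1/2\}$. Let $\alpha_l$ be the $l$-th coordinate of $Y$, centered on $U$ and extended by zero, and put $v=\sum_l\|\alpha_l\|_2^2$.

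For $s\le1$, the map $\Phi(y)=e^{-s|y|^2}y$ has Jacobian $e^{-s|y|^2}(I-2syy^\top)\succeq I/3$ on $|y|\le1/2$. Writing $Y'=Y(x')$, we get

$$\sum_l\int\alpha_l\,\Phi_l(Y)=\frac1{2|U|}\iint_{U\times U}(Y-Y')\cdot(\Phi(Y)-\Phi(Y'))\ge\frac v3 .$$

Expanding $e^{2sy\cdot y'}$ in a power series shows that $G_s\succeq2s\sum_l\Phi_l(Y)\otimes\Phi_l(Y)$. Each $\alpha_l$ has mean zero, so

$$\lambda v\ge\sum_l\langle\alpha_l,G\alpha_l\rangle\ge\frac{2\ell v^2}{9q}.$$

It follows that

$$\int_UK(x,x)\,dx=\int_U|\varphi-\varphi_U|^2+|U|\,|\varphi_U-\varphi_\Omega|^2\le2\ell v+\lambda\le(9q+1)\lambda .$$

Markov's inequality gives the claim on $U$.

*Far points.* For $x\notin U$, put $u(x)=\psi((|Y(x)|-\frac1{20})^2)$, so that $u(x)\ge\ell/10$. For $x'\in B$, monotonicity and concavity give $u(x)\le\psi(|Y(x)-Y(x')|^2)\le2u(x)$. Hence

$$K(x,x)\le2|\varphi(x)-\varphi_B|^2+2|\varphi_B-\varphi_\Omega|^2\le8u(x)+C\lambda/V .$$

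The constant term has integral at most $C\lambda$, so it remains to show that $|\{u>t\}|\le C\lambda/t$.

Cover $\mathbb R^q$ by $C$ cones of angular diameter at most $\pi/6$. If $y,y'$ lie in one cone and $|y|\ge|y'|>1/2$, then

$$|y-y'|^2\le|y|^2-(\sqrt3-1)|y||y'|\le(|y|-\tfrac1{20})^2 .$$

Let $S$ be the part of $\{u>t\}$ that is mapped into one cone. On $S\times S$ we then have $\psi(|Y-Y'|^2)\le\max(u,u')=u+u'-\min(u,u')$. On $B\times B$ we have $\psi(|Y-Y'|^2)\le\ell/100$. With bars denoting averages,

$$|\varphi_S-\varphi_B|^2=2\bar\psi_{S\times B}-\bar\psi_{S\times S}-\bar\psi_{B\times B}\ \ge\ \overline{\min(u,u')}-\frac\ell{100}\ \ge\ 0.9\,t,$$

because $\min(u,u')\ge\max(t,\ell/10)$. The left side is at most $2\lambda/|S|+2\lambda/|B|\le C\lambda/|S|$. So $|S|\le C\lambda/t$. □

***Proof of Proposition 2.*** We replace the target by $T$, then treat fine and coarse scales separately.

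*Replacing the target.* By (2) and boundedness, $\|A-T\|^2=o(V)$ and $\|T\|^2=V\|g\|_2^2-o(V)$. For any symmetric kernel $R$ we have $R-R^c=\Pi R+(I-\Pi)R\Pi$, where $\Pi$ projects onto the constants. Hence $\|R-R^c\|\le2\|R\mathbf 1\|_2/\sqrt V$. In particular $\|T-T^c\|\le2\|g\|_1$, and so $\|A^c-T\|=o(\sqrt V)$. Uniformly over all output kernels, therefore,

$$\mathrm{RV}(K_X,K_Y)=\frac{\langle T,G^c\rangle}{\sqrt V\|g\|_2\|G^c\|}+o(1). \tag{7}$$

(For a linear output, $G^c$ has rank at most $q$. Since $\|T\|_{\rm op}\le\|g\|_1$, the right side tends to zero.)

Fix a small $\eta>0$. By continuity we may assume that the $y_i$ are distinct. Then $E$ decreases continuously from $V^2$ to $V^2/n$, so for large $n$ some $s_0$ has $E(s_0)=\eta V^2$. Split $G=G_++G_-$ according to $s>s_0$ or $s\le s_0$. Both $G_+^c$ and $G_-^c$ are PSD, so their inner product is nonnegative and each has norm at most $\|G^c\|$.

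*Fine scales.* The kernel $G_s$ is PSD with unit diagonal, so Cauchy–Schwarz gives $G_s\mathbf 1\le E(s)^{1/2}$ pointwise. Thus $\|G_s\mathbf 1\|_2\le E(s)^{3/4}\le C_qE(2s)^{3/4}$. For $s>s_0$ we have $E(2s)\le\eta V^2$. Lemma 2 with $F(u)=\min(u,\eta V^2)^{3/4}$ now gives

$$\|G_+-G_+^c\|\le\epsilon\|G_+\|,\qquad\epsilon:=C_q\,\eta^{1/4}.$$

Consequently

$$\langle T,G_+^c\rangle\le\frac{\operatorname{al}(G_+)+\epsilon}{1-\epsilon}\,\sqrt V\|g\|_2\|G^c\| .$$

*Coarse scales.* Let $K=G_-^c$, $\lambda=\|K\|_{\rm op}$ and $S=\{x:K(x,x)>\lambda\}$. Lemma 3 gives $|S|\le C_{q,\eta}$. The pairs with a point in $S$ contribute at most $\sqrt{2|S|}\,\|g\|_2\|K\|$ to $\langle T,K\rangle$. The restriction of $K$ to the other pairs is PSD, so it contributes at most

$$\|T\|_{\rm op}\int_{\Omega\setminus S}K(x,x)\,dx\le\|g\|_1\int_0^\lambda\min\Big(V,\frac{C_{q,\eta}\lambda}t\Big)dt=O(\log V)\,\lambda .$$

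Thus $\langle T,G_-^c\rangle=O(\log V)\|G^c\|$, with a constant independent of $Y$ and $m$.

Insert both bounds in (7), and use $\operatorname{al}(G_+)\le1$. Let $n\to\infty$ and then $\eta\to0$. □

For a set $S\subset\mathbb R^r$, with $g$ now taken on $\mathbb R^r$, put

$$J_r(S)=\frac{\iint_{S\times S}g(x-x')\,dx\,dx'}{\|g\|_2\,|S|^{3/2}} .$$

For a ball $B$, put $c_B(z)=|B\cap(B+z)|/|B|$. The following estimate supplies the polynomial factors in Theorem 2.

**Lemma 4** (The best cell). *For every $r\ge1$, some ball has $J_r(B)\ge c\,r^{-1/4}\theta^r$. For $r\ge3$, every set has $J_r(S)\le C\,r^{-1/4}\theta^r$.*

*Proof.* Let $(X,X')$ have density $(\pi/\sqrt2)^{-r}e^{-|x|^2-|x'|^2}g(x-x')$. Its $r$ pairs of coordinates are independent Gaussian pairs, with variances $3/8$ and correlation $1/3$. Let $B$ be the centered ball of squared radius $R^2=3r/8$.

By the local limit theorem (Stone, 1965), the centered sum of $r$ i.i.d. planar vectors with a density and finite covariance falls in a fixed square with probability asymptotic to a positive multiple of $1/r$. Apply this to the vectors $(X_l^2,X_l'^2)$. Both $|X|^2$ and $|X'|^2$ lie in $[R^2-1,R^2]$ with probability at least $c/r$, so

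$$\iint_{B\times B}g(x-x')\ge\frac cr\Big(\frac\pi{\sqrt2}\Big)^re^{3r/4}.$$

Now divide by $\|g\|_2=\pi^{r/4}$ and by $|B|^{3/2}\le(\pi r)^{-3/4}(3\pi e/4)^{3r/4}$. Since $(4/3)^{3/4}/\sqrt2=\theta$, the first claim follows.

For the second claim, Riesz's rearrangement inequality (Lieb & Loss, 2001, Theorem 3.7) shows that $J_r(S)\le J_r(B)$ for the ball of equal volume. Cauchy–Schwarz gives $J_r(B)^2\le\|c_B\|_2^2/|B|$, which does not depend on the radius. For the unit ball and $|z|=t\le2$,

$$c_B(z)=\frac{2\omega_{r-1}}{\omega_r}\int_{t/2}^1(1-u^2)^{(r-1)/2}du\le\frac4{t\sqrt r}\Big(1-\frac{t^2}4\Big)^{(r+1)/2},$$

where we inserted the factor $2u/t\ge1$ in the integrand. Hence

$$\frac{\|c_B\|_2^2}{|B|}\le16\int_0^2\big[t(1-t^2/4)\big]^{r-3}dt .$$

The bracket has a unique, non-degenerate maximum, equal to $4/(3\sqrt3)=\theta^2$. Laplace's method bounds the integral by $Cr^{-1/2}\theta^{2r}$. □

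***Proof of Theorem 2.*** *Upper bounds.* Item (i) follows from Proposition 2 and Corollary 1.

For (ii), Propositions 1(i) and 2 cover all finite mixtures of Gaussians, uniformly. Every readout (1) is a pointwise limit of such mixtures plus constants: truncate $m$ near zero, and approximate $t$ by $(1-e^{-st})/s$. Centering removes the constants, and RV is continuous where $K_Y\ne0$. So the bound passes to the limit.

The first bound in (iii) follows from Propositions 1(ii) and 2 with Corollary 1. For the second, it suffices to show that $\operatorname{al}(G_s)\le Cd^{-1/4}\theta^d$ when $q=2$. Rescale to $s=1$, and let $S_a$, for $a\in\mathbb Z^2$, be the preimages of the unit grid squares. On $S_a\times S_{a'}$ we have $G_1\le Ce^{-|a-a'|^2/2}$. The kernel $T$ is nonnegative and PSD, so

$$2\langle\mathbf 1_{S_a},T\mathbf 1_{S_{a'}}\rangle\le\langle\mathbf 1_{S_a},T\mathbf 1_{S_a}\rangle+\langle\mathbf 1_{S_{a'}},T\mathbf 1_{S_{a'}}\rangle .$$

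Summing and using Lemma 4,

$$\langle T,G_1\rangle\le C\sum_a\langle\mathbf 1_{S_a},T\mathbf 1_{S_a}\rangle\le Cd^{-1/4}\theta^d\|g\|_2\sum_a|S_a|^{3/2}.$$

Finally, $\sum_a|S_a|^{3/2}\le\sqrt V(\sum_a|S_a|^2)^{1/2}\le e^2\sqrt V\|G_1\|$.

*Lower bounds.* Write $x=(x^\parallel,x^\perp)\in\mathbb R^q\times\mathbb R^r$ with $r=d-q$, and take the ball $B\subset\mathbb R^r$ of Lemma 4. Let translates of $B$ arrive as a space-time Poisson process, and label each point of $\mathbb R^r$ by the first translate that covers it. Two points with difference $z$ share a label with probability $c_B(z)/(2-c_B(z))$. This is continuous in $z$ and lies between $c_B/2$ and $c_B$.

Pick $\xi_i\in\Omega_i$, number the labels by integers, and set

$$y_i=\xi_i^\parallel/\sqrt2+L\cdot\operatorname{label}(\xi_i^\perp)\,e_1 .$$

As $L\to\infty$, the Gaussian output kernel tends to $G_{ij}=g(\xi_i^\parallel-\xi_j^\parallel)\mathbf 1\{\text{same label}\}$. The diameters of the $\Omega_i$ vanish, $\int c_B=|B|$, and $\int_\Omega\int_{\mathbb R^d\setminus\Omega}g(x-x')=o(V)$ by (2). Therefore

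$$\frac{\mathbb E\langle T,G\rangle}V\ge\frac{\pi^{q/2}}2\int_{\mathbb R^r}g\,c_B-o(1),\qquad\frac{\mathbb E\|G\|^2}V\le\pi^{q/2}|B|+o(1).$$

Since $\mathbb E\|G\|\le(\mathbb E\|G\|^2)^{1/2}$, some realization has $\operatorname{al}(G)\ge\frac12J_r(B)-o(1)$. Moreover $\|G^c\|\le\|G\|$, and

$$\langle T,G^c\rangle=\langle T^c,G\rangle\ge\langle T,G\rangle-2\|g\|_1\|G\| .$$

By (7), the same lower bound holds for RV. This proves (i).

When $r=1$, one may use randomly shifted intervals of length $2.8$ as cells. The same computation then gives $\pi^{-1/4}2.8^{-1/2}\int g(z)(1-|z|/2.8)_+\,dz>0.805$.

For any bounded Euclidean readout, carve all $d$ coordinates and put $y_i=L\cdot\operatorname{label}(\xi_i)\,e_1$. Up to an additive constant and a positive factor, the output kernel tends to $\mathbf 1\{\text{same label}\}$. The computation above with $r=d$ gives the lower bounds in (ii) and (iii). □

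***Proof of Theorem 3.*** The lower bound turns (4) into a tail estimate for embedded neighbor distances. The upper bound lists the points along a hierarchy of ball carvings. We use the notation of Lemma 1, and treat $P$ as a probability on pairs.

Put $\hat A=(2\pi)^{-d/2}A$, which is at most $1$ for large $n$. Put also $t_{ij}=|y_i-y_j|^2$, $\zeta=wZ/n$ and $W_{ij}=\zeta(1+t_{ij})$. Then $P_{ij}=w^2\hat A_{ij}/V$ and $P_{ij}/Q_{ij}=\hat A_{ij}W_{ij}$. By (5) and (6),

$$\mathrm{KL}(P\|Q)=\mathbb E_P\log W-\frac d2\log(2\pi e)+o(1), \tag{8}$$

with an error that does not depend on $Y$.

*Lower bound.* Fix $u>0$ and $b>1$. If $u<\zeta$, the event $\{W\le u\}$ is empty. Otherwise put $s=\zeta/u\le1$, so that $W\le u$ implies $st\le1$. Since $e^{-bst}\le1/(s(1+t))$, separating the diagonal from the other pairs gives

$$E(bs)/V\le w+\zeta/s=w+u .$$

The standard Gaussian density has $L^{b'}$ norm at most $1$. By (2) and (4), uniformly in $Y$,

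$$P(W\le u)\le e\,\mathbb E_Pe^{-st}\le a\,u^{1/b}+o(1),\qquad a:=e\,\theta_b^{\,d-2}.$$

We also have $P(W\le u)=\sum_{W_{ij}\le u}Q_{ij}\hat A_{ij}W_{ij}\le u$, which justifies dominated convergence in the next integral. With $u_0=a^{-b}$,

$$\mathbb E_P\log W\ge\log u_0-\int_0^{u_0}P(W\le u)\frac{du}u\ge-b\log a-b-o(1).$$

Take $b=d$. By (3), $d\log(1/\theta_d)\ge\frac12\log(d/4)$. So the right side is at least $\frac{d-2}2\log(d/4)-2d-o(1)$, and (8) gives the lower bound.

*Upper bound.* For each level $l\ge0$, draw an independent sequence of centers from $\mu$. Assign each point of $M$ to the first center within $\delta$-distance $R_l=2^ldh$. All sufficiently high levels have a single cell. Below, $C_M$ may depend on $M$ and $\rho$.

Two points are separated at level $l$ with probability $\mu(B\triangle B')/\mu(B\cup B')$, where $B,B'$ are the balls of radius $R_l$ around them. On a compact manifold, balls of radius $R\le\operatorname{diam}M$ have volume at least $R^d/C_M$, and their annuli of width $\epsilon\le R$ have volume at most $C_M\epsilon R^{d-1}$. So $x_i$ and $x_j$ are separated with probability at most $C_M2^{-l}\delta_{ij}$.

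For fixed $l$ and bounded $\delta_{ij}$, this probability is within $o(1)$ of its Euclidean value. That value is at most $2(\omega_{d-1}/\omega_d)\delta_{ij}/(2^ld)\le2^{1-l}\delta_{ij}/\sqrt d$. By (5) and (6), the $\delta_{ij}$ are uniformly integrable under $P$, and $\limsup\mathbb E_P\delta_{ij}\le\sqrt d$. The expected $P$-mass $\pi_l$ of the pairs separated at level $l$ therefore satisfies

$$\pi_l\le C_M2^{-l},\qquad\limsup_n\pi_l\le2^{1-l}.$$

Put $L=n\omega_d(dh)^d$, and let $N_l$ be the largest number of sample points in a ball of radius $R_l$. By equidistribution, $N_l\le C_M2^{ld}L$ for all $l$, and $N_l\le(1+o(1))2^{ld}L$ for fixed $l$.

Sort the points lexicographically by their cells, from the highest level down, and put $y_i=(\operatorname{rank}(i)/L)\,e_1$. Then

$$Z\le2n\sum_{j\ge1}\frac1{1+j^2/L^2}\le\pi nL,\qquad\text{so}\qquad\log\zeta\le\log(\pi\omega_dd^d)\le\frac d2\log d+Cd .$$

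For a given pair, let $l$ be the least level from which on the two points always share a cell. Every point ranked between them lies in their cell of level $l$, so their ranks differ by at most $N_l$. If $l\ge1$, the pair is separated at level $l-1$. Averaging over the carvings,

$$\mathbb E\,\mathbb E_P\log(1+t)\le\log\Big(1+\frac{N_0^2}{L^2}\Big)+\sum_{l\ge1}\pi_{l-1}\log\Big(1+\frac{N_l^2}{L^2}\Big).$$

The bounds involving $C_M$ dominate this series. Its upper limit is therefore at most

$$\log2+\sum_{l\ge1}2^{2-l}(2ld+1)\log2\le Cd .$$

Some realization does at least as well as the average, and (8) gives the upper bound. □
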